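# Square-Root Laplacian Prices and the Optimal Cost-Delay Tradeoff of Flow Networks of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-aided resource allocation comes within $\mu$ of the minimum network cost using queues of length $O(\log^2(\mu)/\sqrt\mu)$. The factor hidden in this bound decides how delay grows with the network. This paper determines the best possible backlog, including that factor, up to absolute constants. For every single-commodity flow network with strongly convex link costs and a nondegenerate dual, the least average backlog as $\mu\to0$ is $\Theta(\Gamma/\sqrt\mu)$. Here $\Gamma$ is the value of a convex program built from the traffic covariance and a square root of the network Laplacian. The constants do not depend on size, topology, costs or traffic correlations. The lower bound holds even for schedules that know the future, while the upper bound is attained almost surely by a causal algorithm that learns the statistics online. In the Brownian model of a cloud network with $n$ nodes, we also show that pricing each node monotonically from its own queue can lose a factor of order $\sqrt n$.

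## I. Introduction

Cloud networks lower their energy bills by deferring workloads and moving them between data centers (DCs). The savings are paid for in delay. The stochastic dual gradient (SDG) method, also known as backpressure, needs backlog $O(1/\mu)$ to come within $\mu$ of the minimum cost [2]. Most of this backlog serves only to represent the Lagrange multipliers [3], which can instead be learned from data [4]. Chen, Mokhtari, Wang, Ribeiro and Giannakis [1] added a scaled queue length to a learned multiplier, and obtained backlog $O(\log^2(\mu)/\sqrt\mu)$ with high probability. The same order was later reached with a simpler learner [5].

The exponent in this bound is well understood. Berry and Gallager proved an $\Omega(1/\sqrt\mu)$ bound for one fading link [6]. Neely extended it to multiuser downlinks and matched it within a logarithm [7]. For a single queue, state-dependent pricing removes the logarithm [8].

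These results treat the network as a constant. They do not tell an operator how much delay a given network requires, or whether a given algorithm stays close to that amount as the network grows. Linear-quadratic models of storage [9] and consensus [10] show that topology matters. However, those models have signed states with quadratic penalties, whereas queues are nonnegative and delay is a first moment. To our knowledge, no earlier upper and lower bounds for general flow networks match within a factor independent of the network.

We obtain such bounds in the network model of [1]. The contributions are as follows.

- **c1)** We identify a computable constant $\Gamma$ such that the optimal backlog is $\Gamma/\sqrt\mu$ up to absolute factors. No logarithm of $1/\mu$ or of the network size is lost.
- **c2)** We give a learn-and-adapt algorithm attaining this backlog with probability one, the type of guarantee left open in [1]. Knowing the statistics and the entire future would improve on it by at most an absolute factor.
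- **c3)** We evaluate $\Gamma$ for several topologies, and show in the Brownian model that node-wise prices can forfeit the gain from pooling DCs.

The upper bound combines an obstacle problem of divisible-sandpile type [14] with De Giorgi's iteration over level sets [16]. Ouyang, Spector and Stockdale [15] used a fractional obstacle problem to obtain a dimension-free weak-type bound for Riesz transforms, and we borrow that idea. The lower bound follows the strategy of truncating a random potential to a Lipschitz one, which comes from random matching [17], [18].

*Outline.* Section II gives the model and Section III defines $\Gamma$. Section IV presents the algorithm, which is analyzed in Section V. Section VI treats examples and Section VII concludes.

*Notation.* Scalar functions and inequalities act entrywise on vectors. We write $b(S):=\sum_{i\in S}b_i$ and $\operatorname{avg}(Y_t):=\limsup_{T}\frac1T\sum_{t\le T}Y_t$. The symbol $\mathbb E_t$ denotes expectation given the states before slot $t$. In limits $\mu\to0$, the terms $O(\cdot)$, $o(\cdot)$ and the generic constant $c>0$ may depend on the network. Numerical constants are absolute and have not been optimized.

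## II. Network Modeling Preliminaries

**Network constraints.** There are $n$ nodes, each holding a queue. Link $e$ either carries work between two nodes, or serves work at one node and removes it from the network. Its column $a_e$ in the incidence matrix $A$ has $-1$ at the tail, $+1$ at the head if there is one, and zeros elsewhere. With arrivals $c_t$ and link flows $x_t$ in slot $t$,
$$q_{t+1}=[q_t+Ax_t+c_t]^+,\qquad 0\le x_t\le\bar x, \tag{1}$$
where $q_1\ge0$ is fixed. In the cloud network of [1], the nodes are mapping nodes (MNs) and DCs.

**Operation costs.** A random state $s_t$ determines $c_t$ and the cost
$$\Psi_t(x)=\sum_e\psi_e(x_e;s_t).$$
A causal controller observes $s_t$ before choosing $x_t$.

## III. The Cost-Delay Tradeoff

### A. Problem formulation

Let $\Psi^*$ be the infimum of the long-run cost over schedules with finite average backlog. We seek the least value of $\operatorname{avg}(\mathbf 1^\top q_t)$ subject to
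$$\operatorname{avg}(\Psi_t(x_t))\le\Psi^*+\mu. \tag{2}$$
By Little's law, average total backlog measures average delay.

### B. Lagrange dual and assumptions

Define
$$\mathcal D_t(\lambda):=\min_{0\le x\le\bar x}\{\Psi_t(x)+\lambda^\top(Ax+c_t)\},\qquad \mathcal D:=\mathbb E\,\mathcal D_t .$$
The minimizer has entries $X_e(-a_e^\top\lambda;s_t)$, where $X_e(y;s)$ minimizes $\psi_e(x;s)-yx$ over $[0,\bar x_e]$. We assume the following.

**(as1)** *The states are i.i.d., and the arrivals and costs are bounded.*

**(as2)** *Each $\psi_e(\cdot;s)$ is continuous and $\sigma$-strongly convex.* Hence $X_e(\cdot;s)$ is nondecreasing and $1/\sigma$-Lipschitz.

**(as3)** *$\mathcal D$ has a maximizer $\lambda^*>0$, and the centered vector $\xi_t:=\nabla\mathcal D_t(\lambda^*)$ has covariance $\Sigma\ne0$.*

**(as4)** *With $y_e^*:=-a_e^\top\lambda^*$, there are slopes $w_e(s)\in[0,1/\sigma]$ such that*
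$$\mathbb E\sup_{|y|\le\delta}\big|X_e(y_e^*+y;s_t)-X_e(y_e^*;s_t)-w_e(s_t)y\big|=O(\delta^2).$$
*Moreover, $L:=\mathbb EL_t$ is positive definite, where $L_t:=\sum_ew_e(s_t)a_ea_e^\top$.*

Assumption (as4) is a local counterpart of the smoothness and strong concavity assumed in [1]. For the quadratic costs used there, $X_e$ is piecewise linear. The expansion then holds whenever each breakpoint stays away from $y_e^*$ or has a bounded density near it.

By (as4),
$$\begin{aligned}\nabla\mathcal D(\lambda^*+h)&=-Lh+O(\|h\|^2),\\ \mathcal D_t(\lambda^*+h)&=\mathcal D_t(\lambda^*)+\xi_t^\top h-\tfrac12h^\top L_th+\rho_t(h),\end{aligned}\tag{3}$$
where $\mathbb E\sup_{\|h\|\le\delta}|\rho_t(h)|=O(\delta^3)$. Weak duality gives $\Psi^*\ge\mathcal D(\lambda^*)$, and the proof of Theorem 1 gives the reverse inequality. We therefore write $\Psi^*=\mathcal D(\lambda^*)$ throughout.

### C. The network constant

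Call a symmetric positive definite matrix $K$ a *grounded Laplacian* if $k_{ij}:=-K_{ij}\ge0$ for $i\neq j$ and $k_{i0}:=(K\mathbf 1)_i\ge0$. Give every vector a zeroth coordinate equal to $0$. Then
$$u^\top Kv=\sum_{0\le j<i\le n}k_{ij}(u_i-u_j)(v_i-v_j). \tag{4}$$
The *energy of $u$ at node $i$* is $\mathcal E_i^K(u):=\sum_{j\ne i}k_{ij}(u_i-u_j)^2$, where $j=0$ is included. Thus $\sum_{i\ge1}\mathcal E^K_i(u)\le2u^\top Ku$. Since $A$ is an incidence matrix, $L$ is a grounded Laplacian.

For $b>0$ and $B:=\operatorname{diag}(b)$, let
$$K_b:=B^{1/2}\big(B^{-1/2}LB^{-1/2}\big)^{1/2}B^{1/2},\qquad\text{so that}\quad K_bB^{-1}K_b=L. \tag{5}$$
This is the geometric mean of $L$ and $B$ [13]. The *network constant* is
$$\boxed{\ \Gamma:=\inf\big\{\operatorname{tr}(\Sigma K_b^{-1}):\ b>0,\ \mathbf 1^\top b=1\big\}.\ } \tag{6}$$

To motivate (6), note that a price offset $h$ moves the queues at mean rate about $-Lh$ and costs about $\frac12h^\top Lh$. If queues could be negative and were penalized by $\frac12q^\top B^{-1}q$, the continuous-time Riccati equation would give $h=K_b^{-1}q$. The task is to show that real queues obey the same formula with no loss in the dimension.

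**Lemma 1.** *Let $R_\omega:=(L+\omega^2B)^{-1}$.*

1. *$K_b^{-1}=\frac2\pi\int_0^\infty R_\omega\,d\omega$. Hence $K_b^{-1}$ is convex and nonincreasing in $b$ in the semidefinite order, and (6) is a convex program.*
2. *$K_b$ is a grounded Laplacian, and $K_b\mathbf 1>0$.*
3. *$0<\operatorname{tr}(\Sigma L^{-1/2})\le\Gamma\le\sqrt n\operatorname{tr}(\Sigma L^{-1/2})$.*

*Proof.* See Appendix A.

## IV. Learn-and-Adapt with Square-Root Prices

### A. Price design

We first choose weights that are nearly optimal in (6) and that also dominate each node's share of the noise. Let $\mathcal B:=\{b:\ b\ge\frac1{2n}\mathbf 1,\ \mathbf 1^\top b=1\}$, and set
$$\begin{aligned}b^0&:=\arg\min_{b'\in\mathcal B}\big\{\operatorname{tr}(\Sigma K_{b'}^{-1})+\tfrac12\operatorname{tr}(\Sigma L^{-1/2})\|b'\|^2\big\},\\ K_0&:=K_{b^0},\qquad G:=\operatorname{tr}(\Sigma K_0^{-1}),\qquad \nu_i:=\mathbb E\,\mathcal E_i^{K_0}(K_0^{-1}\xi_t),\\ b&:=b^0+\nu/(2G),\qquad K:=K_b.\end{aligned}\tag{7}$$
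The vector $\nu$ depends on the law of $\xi_t$ only through $\Sigma$. For a set $S$ of nodes, define the quadratic form
$$J_S(u):=\max\{2d^\top u-d^\top Kd:\ d_i=0\text{ for }i\notin S\}.$$

**Lemma 2.** *The quantities in (7) are continuous in $(L,\Sigma)$. They satisfy $\Gamma\le G\le2\Gamma$, $\mathbf 1^\top b\le2$, and*
$$\mathbb EJ_S(\xi_t)\le2G\,b(S)\quad\text{for every }S. \tag{8}$$

*Proof.* See Appendix A.

Given $\mu$, put
$$V:=\frac{330\,G}{\sqrt\mu},\qquad \ell_k:=1-2^{-k},\qquad\kappa:=\big\lfloor\tfrac1{20}\log_2(1/\mu)\big\rfloor .$$
Let $f$ be the odd function with $f(z)=100z/(1-z)$ on $[0,\ell_\kappa]$ and $f(z)=f(\ell_\kappa)$ for $z\ge\ell_\kappa$. Both $2^\kappa$ and $\max|f|$ are of order $V^{0.1}$. The *effective multiplier* is
$$\gamma(q):=\lambda^*+\frac GV\,K^{-1}Bf(z),\qquad z_i:=\frac{q_i}{Vb_i}-2. \tag{9}$$
Since $LK^{-1}B=K$, this price produces the approximate drift $-(G/V)Kf(z)$. By Lemma 1, that drift is backpressure on a virtual graph with the long-range conductances $k_{ij}$.

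### B. Online learning

The unknowns in (9) are $\lambda^*$, $L$ and $\Sigma$. All three can be learned without storing samples.

> **Algorithm 1.** Start with $\hat\lambda_1=0$. In slot $t=1,2,\dots$:
>
> 1. **Design.** If $t\ge2$ is a power of two and the current estimates satisfy $\hat L\succ0$ and $\hat\Sigma\neq0$, compute (7) and $V$ from $(\hat L,\hat\Sigma)$.
> 2. **Adapt.** Evaluate (9) at $q_t$ with the latest design, and with $\hat\lambda_t$ in place of $\lambda^*$. Call the result $\gamma_t$. Before the first design, use $\gamma_t=\hat\lambda_t$. Apply $x_{e,t}=X_e(-a_e^\top\gamma_t;s_t)$.
> 3. **Learn.** With $\hat\xi_t:=\nabla\mathcal D_t(\hat\lambda_t)$ and $\hat y_e:=-a_e^\top\hat\lambda_t$, set
> $$\hat\lambda_{t+1}=[\hat\lambda_t+t^{-2/3}\hat\xi_t]^+,\qquad \hat w_{e,t}=t^{1/3}\big[X_e(\hat y_e+t^{-1/3};s_t)-X_e(\hat y_e;s_t)\big].$$
> Update $\hat\Sigma$ and $\hat L$, the running averages of $\hat\xi_t\hat\xi_t^\top$ and $\sum_e\hat w_{e,t}a_ea_e^\top$.

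**Remark 1 (Relation to earlier algorithms).** The split into a learned multiplier and a queue correction comes from [1], [4], [5], where the correction at a node is affine in its own queue. Nonlinear queue prices appear in [7], [8], [12]. Newton-type backpressure [11] approximates the inverse of the dual Hessian. Rule (9) uses a weighted inverse *square root* of that Hessian, and applies it after the nonlinearity.

**Remark 2 (Complexity).** Each slot takes three scalar minimizations per link and $O(n^2)$ further operations. Program (7) is solved $O(\log T)$ times in $T$ slots. The algorithm is centralized, since each price can depend on all queues.

## V. Optimality and Stability

### A. Performance of the algorithm

We begin with the learning step.

**Lemma 3.** *Almost surely, $(\hat\lambda_t,\hat L,\hat\Sigma)\to(\lambda^*,L,\Sigma)$, and the price map used in slot $t$ converges to $\gamma(\cdot)$ uniformly on $q\ge0$.*

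*Proof.* See Appendix B.

Fix $t_0$, and modify the algorithm to use $\gamma(q_t)$ whenever $t\ge t_0$ and $\|\gamma_t-\gamma(q_t)\|>V^{-2}$. By Lemma 3, the probability that this ever changes the trajectory tends to zero as $t_0\to\infty$. To prove almost sure statements, we may therefore assume that $\|\gamma_t-\gamma(q_t)\|\le V^{-2}$ for all $t\ge t_0$. The drift estimates below concern these slots.

Let $h_t:=\gamma_t-\lambda^*=O(V^{-0.9})$ and $\Delta_t:=Ax_t+c_t=\nabla\mathcal D_t(\gamma_t)$. By (as2), (3) and (5),
$$\mathbb E_t\Delta_t=-\frac GVKf(z_t)+O(V^{-1.8}),\qquad\|\Delta_t-\xi_t\|=O(V^{-0.9}). \tag{10}$$
Also $\Psi_t(x_t)+\lambda^{*\top}\Delta_t=\mathcal D_t(\gamma_t)-h_t^\top\Delta_t$. Since $BK^{-1}LK^{-1}B=B$, this gives
$$\mathbb E_t\big[\Psi_t(x_t)+\lambda^{*\top}\Delta_t\big]=\Psi^*+\frac{G^2}{2V^2}\sum_ib_if(z_{i,t})^2+O(V^{-2.7}). \tag{11}$$

We will use a consequence of the martingale strong law. Suppose that $Y_t\ge0$ is determined before slot $t$ and $\sup_t\mathbb EY_t^2<\infty$. Then
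$$\mathbb E_t[Y_{t+1}-Y_t]\le Z_t'-Z_t\ \ (t\ge t_0)\quad\Longrightarrow\quad\operatorname{avg}(Z_t)\le\operatorname{avg}(Z'_t)\ \text{ a.s.} \tag{12}$$

The next lemma shows that empty queues and very long queues are rare.

**Lemma 4.** *Let $\chi_t$ be the indicator of $\{\|z_t\|_\infty\ge3/2\}$, and let $r:=V^{1/20}$. For small $\mu$, every moment of $z_t$ is bounded uniformly in $t$, and almost surely*
$$\operatorname{avg}\big((1+\|z_t\|)\chi_t\big)=O(e^{-r/4}).$$

*Proof.* See Appendix C.

It remains to bound the average of the sum in (11) by an absolute constant. For this we use one Lyapunov function for each level $\ell\in[0,1)$:
$$\phi_\ell(z):=\max_{v\ge0}\big\{v^\top B(z-\ell\mathbf 1)-\tfrac12v^\top Kv\big\}. \tag{13}$$
Let $v(z)$ be the maximizer and $S(z)$ its support. One can picture the backlog above level $\ell$ spilling over the virtual graph until no node exceeds $\ell$. The nodes that spill form $S(z)$.

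**Lemma 5.** *Let $v=v(z)$.*

1. *$v^\top Kf(z)\ge\sum_ib_i(z_i-\ell)^+\big(f(z_i)-f(\ell)\big)$.*
2. *$(\ell-\ell')\,b(S(z))\le\sum_ib_i(z_i-\ell')^+$ for every $\ell'<\ell$.*
3. *If $\|z'-z\|_\infty\le\delta$ and $S=S(z+\delta\mathbf 1)$, then*
$$\phi_\ell(z')-\phi_\ell(z)\le v^\top B(z'-z)+\tfrac12J_S\big(B(z'-z)\big).$$

*Proof.* Put $y:=z-B^{-1}Kv$. The optimality conditions for (13) say that $y\le\ell\mathbf 1$, with equality on $S(z)$.

For part 1, write
$$v^\top Kf(z)=\sum_ib_i(z_i-y_i)\big(f(z_i)-f(y_i)\big)+v^\top Kf(y).$$
Each summand is nonnegative. When $z_i>\ell$, it is at least $b_i(z_i-\ell)(f(z_i)-f(\ell))$. On $S(z)$, the vector $f(y)$ attains its maximum $f(\ell)\ge0$. Hence $(Kf(y))_i\ge0$ there, and the last term is nonnegative.

For part 2, let $u$ be the indicator vector of $S(z)$. Since $(Ku)_i\ge0$ on $S(z)$,
$$\sum_{i\in S(z)}b_i(z_i-\ell)=u^\top Kv\ge0.$$
Add $(\ell-\ell')b(S(z))$ to both sides.

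For part 3, we first show that $v(\cdot)$ is monotone. Let $z\le\tilde z$, $\tilde v=v(\tilde z)$ and $d=(v-\tilde v)^+$. Wherever $d_i>0$,
$$(Kv)_i=b_i(z_i-\ell)\le b_i(\tilde z_i-\ell)\le(K\tilde v)_i .$$
The off-diagonal entries of $K$ are nonpositive, so $d^\top Kd\le d^\top K(v-\tilde v)\le0$. Thus $d=0$.

By monotonicity, $d':=v(z')-v$ vanishes outside $S$. Expanding (13) gives
$$\phi_\ell(z')-\phi_\ell(z)=v^\top B(z'-z)+d'^\top B(y-\ell\mathbf 1)+d'^\top B(z'-z)-\tfrac12d'^\top Kd'.$$
The second term equals $v(z')^\top B(y-\ell\mathbf 1)\le0$. The last two terms sum to at most $\frac12J_S(B(z'-z))$. ∎

Parts 2 and 3, together with (8), bound the effect of the noise at one level by the backlog above a lower level. This local bound is what removes the dependence on $n$.

**Theorem 1.** *Under (as1)–(as4), for every sufficiently small $\mu$, Algorithm 1 satisfies almost surely*
$$\operatorname{avg}(\Psi_t(x_t))\le\Psi^*+\mu,\qquad\operatorname{avg}(\mathbf 1^\top q_t)\le\frac{4700\,\Gamma}{\sqrt\mu}.$$
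*Moreover, all queues fit in fixed buffers of total size at most $4700\,\Gamma/\sqrt\mu$, except in a long-run fraction of slots that vanishes faster than any power of $\mu$.*

*Proof.* **Step 1: one level.** The increments of $z_t$ are bounded in $\|\cdot\|_\infty$ by some deterministic $\delta=O(1/V)$. Fix $\ell$ and let $S_t:=S(z_t+\delta\mathbf 1)$. This set is determined before $s_t$ is drawn.

If $\chi_t=0$, the projection in (1) is inactive, so $B(z_{t+1}-z_t)=\Delta_t/V$. Lemma 5.3, (8) and (10) give
$$\frac{V^2}G\,\mathbb E_t\big[\phi_\ell(z_{t+1})-\phi_\ell(z_t)\big]\le-v(z_t)^\top Kf(z_t)+b(S_t)+O(V^{-0.8}).$$
Here we used $\|v(z)\|=O(1+\|z\|)$, which follows from $v^\top Kv=v^\top B(z-\ell\mathbf 1)$. If $\chi_t=1$, the same inequality holds with an extra term $O(V(1+\|z_t\|))$.

Apply (12), Lemma 4 and Lemma 5.1. With an error uniform in $\ell$,
$$\operatorname{avg}\Big(\sum_ib_i(z_{i,t}-\ell)^+\big(f(z_{i,t})-f(\ell)\big)\Big)\le\operatorname{avg}(b(S_t))+O(V^{-0.8}). \tag{14}$$

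**Step 2: iteration over levels.** Let $m_k:=\operatorname{avg}\big(\sum_ib_i(z_{i,t}-\ell_k)^+\big)$. Taking $\ell=0$ in (14) gives
$$\operatorname{avg}\Big(\sum_ib_iz_{i,t}^+f(z_{i,t})\Big)\le2+O(V^{-0.8}). \tag{15}$$
Since $f\ge100$ above $\ell_1$, we have $m_1\le0.02+O(V^{-0.8})$.

For $1\le k<\kappa$, take $\ell=(\ell_k+\ell_{k+1})/2$. Then $\ell-\ell_k=2^{-k-2}$ and $f(\ell_{k+1})-f(\ell)=\frac{200}32^k$. Apply Lemma 5.2 at $z_t+\delta\mathbf 1$ with $\ell'=\ell_k+\delta$. Inequality (14) yields
$$\tfrac{200}3\,2^km_{k+1}\le\frac{m_k}{2^{-k-2}-\delta}+O(V^{-0.8}).$$
Because $2^\kappa\delta\to0$ and $0.06<1/16$, it follows that
$$m_k\le0.02\cdot16^{1-k}+O(V^{-0.8}),\qquad1\le k\le\kappa. \tag{16}$$

**Step 3: cost.** For $0\le z\le\ell_2$ we have $f(z)\le400z$. For $\ell_{k+1}<z\le\ell_{k+2}$ we have $f(z)\le100\cdot2^{k+2}$ and $z-\ell_k\ge2^{-k-1}$. Since $f$ is constant beyond $\ell_\kappa$, every $z\ge0$ satisfies
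$$f(z)^2\le400\,zf(z)+32\cdot10^4\sum_{k=1}^{\kappa-2}8^k(z-\ell_k)^+ .$$
Use (15), (16) and $8^\kappa=O(V^{0.3})$. The positive coordinates contribute at most $800+102400+o(1)$ to $\operatorname{avg}(\sum_ib_if(z_{i,t})^2)$. The same argument applied to $-z_t$ bounds the negative coordinates.

By (1), $\Delta_t$ differs from $q_{t+1}-q_t$ by $O(\chi_t)$. Telescoping and Lemma 4 give $\operatorname{avg}(-\lambda^{*\top}\Delta_t)\le O(e^{-r/4})$. Hence (11) and the martingale strong law imply
$$\operatorname{avg}(\Psi_t(x_t))\le\Psi^*+(103200+o(1))\,G^2/V^2\le\Psi^*+\mu .$$

**Step 4: backlog.** When $\chi_t=0$, each $q_{i,t}$ is below $\frac72Vb_i$. These bounds sum to at most $7V\le4620\,\Gamma/\sqrt\mu$. Lemma 4 handles the remaining slots. ∎

### B. A matching lower bound

**Theorem 2.** *Under (as1)–(as4), for every sufficiently small $\mu$, the following holds almost surely. Every schedule satisfying (1) and (2), including one chosen with knowledge of all future states, has*
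$$\operatorname{avg}(\mathbf 1^\top q_t)\ge\frac{\Gamma}{1700\sqrt\mu}.$$

*Proof.* See Appendix D.

Theorems 1 and 2 determine the optimal tradeoff up to an absolute factor. They also show that perfect forecasts, known statistics and unlimited buffers are together worth at most an absolute factor in backlog. The threshold below which $\mu$ is sufficiently small does depend on the network.

## VI. Examples and the Cost of Node-Wise Prices

Let $\mathcal N(k,w)$ be the cloud network with $k$ MNs and $k$ DCs, so that $n=2k$. Every MN-DC link has mean slope $w\ge1$, every DC has a service link of mean slope $1$, and $\Sigma=I$. A large $w$ means that rerouting is cheap compared with changing the service rate.

**Proposition 1.** *Let $\Sigma=I$. Up to absolute factors, $\Gamma$ takes the following values, where the first three networks have unit mean slopes.*

| Network | $\Gamma$ |
|---|---|
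| $n$ separate queues | $n^{3/2}$ |
| Square grid with service at each boundary node | $n^{3/2}$ |
| Tandem of $n\ge2$ queues with service at the last | $n^{3/2}\log n$ |
| $\mathcal N(k,w)$ | $\sqrt n+n/\sqrt w$ |

*Proof.* See Appendix E.

For $w\ge n$, Algorithm 1 thus runs the cloud network with backlog of order $\sqrt{n/\mu}$. Compare this with *node-wise* prices $\gamma_i=\lambda_i^*+g_i(q_i)$. SDG has this form, and so do the rules of [1], [4], [5] once learning has converged.

We make the comparison in the Brownian model associated with (3),
$$dq=-L\,g(q)\,dt+dW,\qquad\mu:=\tfrac12\mathbb E\big[g(q)^\top Lg(q)\big], \tag{17}$$
where $W$ is a standard Brownian motion. The next theorem concerns (17). We do not prove a limit theorem from (1) to (17).

**Theorem 3.** *Consider $\mathcal N(k,w)$. Let each $g_i$ be nondecreasing and continuously differentiable on an open interval $O_i$. Every stationary solution of (17) that stays in $\prod_iO_i$ and has $\mu<\infty$ satisfies*
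$$\mathbb E\|q\|_1\ge\frac n{140\sqrt\mu}.$$

*Proof.* See Appendix F.

The bound does not improve with $w$. For $w\ge n$ it exceeds $\Gamma/\sqrt\mu$ by a factor of order $\sqrt n$, however the functions $g_i$ are tuned.

## VII. Concluding Remarks

The small-gap cost-delay tradeoff of a flow network is governed, within absolute factors, by the convex program (6). A learned multiplier corrected through a square root of the Laplacian attains it.

Three questions remain. The numerical constants are far apart, so the theorems identify scaling and do not give practical buffer sizes. The behavior at fixed $\mu$ as the network grows, when link capacities can bind, is not covered. Finally, both bounds use the sign pattern of a Laplacian, which the dual Hessian of a multicommodity network need not have.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* For part 1, diagonalize $B^{-1/2}LB^{-1/2}$ and use $\frac2\pi\int_0^\infty(x+\omega^2)^{-1}d\omega=x^{-1/2}$. Matrix inversion is convex and decreasing on positive definite matrices.

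For part 2, (5) and part 1 give
$$K_b=BK_b^{-1}L=\frac2\pi\int_0^\infty(B-\omega^2BR_\omega B)\,d\omega .$$
Expand $R_\omega$ in a Neumann series around the diagonal of $L+\omega^2B$. This shows that $(R_\omega)_{ij}\ge0$, with strict inequality when $i$ and $j$ lie in the same component of the graph of $L$. So the off-diagonal entries of $K_b$ are nonpositive. Since $L\succ0$, every component contains a node with $(L\mathbf 1)_j>0$. Hence $K_b\mathbf 1=BK_b^{-1}L\mathbf 1>0$.

For part 3, the lower bound follows from $b\le\mathbf 1$, and the upper bound from the choice $b=\mathbf 1/n$. ∎

*Lemma 2.* The objective in (7) is jointly continuous, and strictly convex on the compact set $\mathcal B$. Its minimizer is therefore unique and continuous in $(L,\Sigma)$.

If $b'$ is feasible in (6), then $b'':=(b'+\mathbf 1/n)/2\in\mathcal B$ and $K_{b''}^{-1}\preceq\sqrt2K_{b'}^{-1}$. Together with Lemma 1.3, this gives $\Gamma\le G\le(\sqrt2+\frac12)\Gamma\le2\Gamma$. Next, $\mathbf 1^\top\nu\le2\mathbb E[\xi_t^\top K_0^{-1}\xi_t]=2G$, so $\mathbf 1^\top b\le2$.

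Finally, let $u=K_0^{-1}\xi_t$ and let $d$ vanish outside $S$. Since $K\succeq K_0$,
$$2d^\top\xi_t-d^\top Kd\le2d^\top K_0u-d^\top K_0d\le\sum_{i\in S}\mathcal E_i^{K_0}(u).$$
The last step applies $2xy-x^2\le y^2$ to each term of (4), where only pairs meeting $S$ contribute. Thus $\mathbb EJ_S(\xi_t)\le\nu(S)\le2Gb(S)$. ∎

### B. Proof of Lemma 3

Let $d_t:=\|\hat\lambda_t-\lambda^*\|$. Concavity and (3) give $\Psi^*-\mathcal D(\hat\lambda_t)\ge c\min(d_t^2,1)$. The gradients are bounded, so
$$\mathbb E_td_{t+1}^2\le d_t^2-2ct^{-2/3}\min(d_t^2,1)+O(t^{-4/3}).$$
By supermartingale convergence, almost surely $d_t$ converges and $\sum_tt^{-2/3}\min(d_t^2,1)<\infty$. Hence $d_t\to0$ and $\sum_tt^{-2/3}d_t^2<\infty$.

Since $\|\hat\xi_t-\xi_t\|=O(d_t)$, the strong law gives $\hat\Sigma\to\Sigma$. By (as4),
$$\mathbb E_t\hat w_{e,t}=\mathbb Ew_e(s_t)+O(t^{-1/3}+t^{1/3}d_t^2).$$
The running average of the error tends to zero by Kronecker's lemma. As $\hat w_{e,t}\in[0,1/\sigma]$, the martingale strong law gives $\hat L\to L$.

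The design now converges by Lemma 2. The price maps converge uniformly because $f$ is Lipschitz and constant on $[1,\infty)$. ∎

### C. Proof of Lemma 4

Let $U_t:=\sum_ib_i\cosh(rz_{i,t})$. The projection in (1) moves a coordinate from below $-2$ to $-2$, so it can only decrease this sum. Taylor's formula and (10) give
$$\mathbb E_t[U_{t+1}-U_t]\le-\frac{rG}{V^2}\sinh(rz_t)^\top Kf(z_t)+O\Big(\frac{r^2}{V^2}\Big)U_t .$$
In the expansion (4) of $\sinh(rz_t)^\top Kf(z_t)$, every term is nonnegative. Keep only those with $j=0$ and $|z_{i,t}|\ge1$. For these, $k_{i0}>0$ by Lemma 1, and $|f(z_{i,t})|$ is of order $r^2$. Their sum is therefore at least $cr^2(U_t-2e^r)$.

For small $\mu$ and a smaller $c$, we obtain
$$\mathbb E_t[U_{t+1}-U_t]\le-cr^3V^{-2}(U_t-4e^r).$$
The same argument with $2r$ in place of $r$ shows that $\sup_t\mathbb EU_t^2<\infty$. This bounds all moments of $z_t$, and (12) gives $\operatorname{avg}(U_t)\le4e^r$. The claim follows from $(1+\|z_t\|)\chi_t=O(e^{-5r/4})U_t$. ∎

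### D. Proof of Theorem 2

We construct slowly varying multipliers that are correlated with the noise, and then apply weak duality. The weights $b$ in this appendix are chosen afresh.

**Step 1: weights.** Diagonalizing as in Lemma 1 gives
$$\frac1\pi\int_0^\infty R_\omega LR_\omega\,d\omega=\frac1\pi\int_0^\infty\omega^2R_\omega BR_\omega\,d\omega=\frac14K_b^{-1}. \tag{18}$$
For $b\in\mathcal B$, set
$$F:=\operatorname{tr}(\Sigma K_b^{-1})\ge\Gamma,\qquad\eta_i:=\frac1\pi\int_0^\infty\mathbb E\,\mathcal E_i^L(R_\omega\xi_1)\,d\omega .$$
The vector $\eta$ is continuous in $b$, and $0<\mathbf 1^\top\eta\le F/2$ by (18). By Brouwer's theorem, the map $b\mapsto\frac1{2n}\mathbf 1+\eta/(2\,\mathbf 1^\top\eta)$ has a fixed point in $\mathcal B$. Fix such a point. It satisfies $\eta\le Fb$.

Set
$$N:=\Big\lfloor\frac F{48\mu}\Big\rfloor,\quad T:=N^2,\quad\varepsilon:=\frac F{4N},\quad\alpha:=\frac{20\sqrt\varepsilon}N,\quad\beta:=N^{-0.45}.$$
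Then $\varepsilon\ge12\mu$ and $\varepsilon/\mu\to12$.

**Step 2: a random potential.** Regard slots $1,\dots,T$ as a cycle, and write $\dot p_t:=p_{t+1}-p_t$. Let $p$ solve
$$Lp_t-N^2B(p_{t+1}-2p_t+p_{t-1})=\xi_t. \tag{19}$$
The Fourier multipliers of the map $\xi\mapsto p$ are $R_{\omega_j}$, where $\omega_j=2N|\sin(\pi j/T)|$ and $-T/2<j\le T/2$. Thus
$$\mathbb Ep_tp_t^\top=\frac1T\sum_jR_{\omega_j}\Sigma R_{\omega_j},\qquad N^2\,\mathbb E\dot p_t\dot p_t^\top=\frac1T\sum_j\omega_j^2R_{\omega_j}\Sigma R_{\omega_j}.$$
We have $\|R_\omega\|=O(1/(1+\omega^2))$ and $\omega_j\ge4|j|/N$. By dominated convergence, $N$ times each right-hand side tends to the corresponding integral $\frac1\pi\int_0^\infty(\cdot)\,d\omega$. Hence (18) and $\eta\le Fb$ give
$$\mathbb Ep_t^\top Lp_t\sim\varepsilon,\qquad N^2\,\mathbb E\dot p_t^\top B\dot p_t\sim\varepsilon,\qquad\mathbb E\,\mathcal E_i^L(p_t)\le(4+o(1))\,\varepsilon b_i. \tag{20}$$

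The convolution kernel of $\xi\mapsto p$ is bounded by $\frac1T\sum_j\|R_{\omega_j}\|=O(1/N)$. So each difference $Y=p_{i,t}-p_{j,t}$, including $j=0$, is a sum of independent centered terms of size $O(1/N)$. Therefore $\mathbb EY^4\le3(\mathbb EY^2)^2+O(N^{-2})\mathbb EY^2$, and
$$(\mathbb EY^4)^{1/2}\le\sqrt3\,\mathbb EY^2+o(\varepsilon). \tag{21}$$

**Step 3: truncation in time.** For each node $i$, let the sequence $h_{i,\cdot}$ be the Euclidean projection of $p_{i,\cdot}$ onto
$$\mathcal C:=\{u\in\mathbb R^T:\ |u_{t+1}-u_t|\le\alpha\text{ and }|u_t|\le\beta\text{ for all }t\text{ on the cycle}\}.$$
The projection $\Pi$ fixes $0$, commutes with cyclic shifts, and satisfies
$$(u-u')^\top(\Pi u-\Pi u')\ge\|\Pi u-\Pi u'\|^2.$$
Apply this inequality to the sequences of two nodes, to a sequence and zero, and to a sequence and its shift. With (4), it gives
$$\sum_tp_t^\top Lh_t\ge\sum_th_t^\top Lh_t,\qquad\sum_t\dot p_t^\top B\dot h_t\ge0,$$
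as well as $\|h_{i,\cdot}\|\le\|p_{i,\cdot}\|$ and $\|\dot h_{i,\cdot}\|\le\|\dot p_{i,\cdot}\|$. Testing (19) against $h$ now yields
$$\sum_t\xi_t^\top h_t\ge\sum_th_t^\top Lh_t. \tag{22}$$

Let $\theta_i:=\mathbb P(h_{i,t}\ne p_{i,t})$, which does not depend on $t$. The two values agree unless a constraint of $\mathcal C$ involving slot $t$ is tight. Counting tight constraints with the two norm bounds gives
$$\theta_i\le2\,\mathbb E\dot p_{i,t}^2/\alpha^2+\mathbb Ep_{i,t}^2/\beta^2 .$$
By (20), $\sum_ib_i\theta_i\le1/200+o(1)$.

In the expansion (4) of $h_t^\top Lh_t$, keep only the pairs whose two values are unchanged. Cauchy–Schwarz, (21) and (20) give
$$\begin{aligned}\mathbb Eh_t^\top Lh_t&\ge\varepsilon-\sqrt3\sum_i\sqrt{\theta_i}\;\mathbb E\,\mathcal E_i^L(p_t)-o(\varepsilon)\\&\ge\big(1-4\sqrt{3/200}-o(1)\big)\varepsilon\ \ge\ (0.51-o(1))\,\varepsilon .\end{aligned}\tag{23}$$

**Step 4: dual value.** We apply (3) at $h_t$, which depends on the whole block of states. The remainder has expected absolute value $O(\beta^3)=o(\varepsilon)$.

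To replace $L_t$ by $L$, split the slots into runs of length about $\sqrt N$, and freeze $h$ at the start of each run. The expected error per slot is
$$O\big(\alpha\beta N^{1/2}+\beta^2N^{-1/4}\big)=o(\varepsilon).$$
So (22) and (23) imply
$$\mathbb E\,\frac1T\sum_{t=1}^T\mathcal D_t(\lambda^*+h_t)\ge\Psi^*+(0.255-o(1))\,\varepsilon .$$

Now clip $h_{i,t}$ to the interval $\pm\alpha\min(t-1,T-t)$. The increments remain at most $\alpha$, and $h$ now vanishes at both ends. Only $O(\beta/\alpha)$ slots change, so the last average changes by $O(\beta^2/(\alpha T))=o(\varepsilon)$.

Repeat the construction on successive blocks of $T$ slots, and put $\lambda_t:=\lambda^*+h_t$. For small $\mu$ we have $\lambda_t\ge0$ and $\|\lambda_{t+1}-\lambda_t\|_\infty\le\alpha$. The blocks are i.i.d., so almost surely
$$\lim_{M\to\infty}\frac1M\sum_{t\le M}\mathcal D_t(\lambda_t)\ge\Psi^*+\frac\varepsilon4. \tag{24}$$
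This event does not depend on the schedule.

**Step 5: weak duality.** Every schedule satisfies $Ax_t+c_t\le q_{t+1}-q_t$. Hence
$$\Psi_t(x_t)\ge\mathcal D_t(\lambda_t)-\lambda_t^\top(q_{t+1}-q_t).$$
We may assume that its average backlog is finite. The increments of $q_t$ are bounded, so $q_M/M\to0$. Summation by parts and (24) give
$$\operatorname{avg}(\Psi_t(x_t))+\alpha\operatorname{avg}(\mathbf 1^\top q_t)\ge\Psi^*+\varepsilon/4 .$$
By (2) and $\mu\le\varepsilon/12$, the average backlog is at least $\varepsilon/(6\alpha)=F/(480\sqrt\varepsilon)$. The theorem follows because $F\ge\Gamma$, $\varepsilon/\mu\to12$ and $480\sqrt{12}<1700$. ∎

### E. Proof of Proposition 1

The upper bounds follow from Lemma 1.3. Separate queues have $L=I$. The $j$th smallest eigenvalue of $L$ is of order $j/n$ for the grid and $(j/n)^2$ for the tandem.

For $\mathcal N(k,w)$, the eigenvalues are $kw$ and $kw+1$, each repeated $k-1$ times, and two more with product $kw$ and sum $2kw+1$. So one eigenvalue is at least $1/3$, and all the others are at least $kw$.

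For the lower bounds, use Lemma 1.1 together with
$$(R_\omega)_{ii}\ge\frac{u_i^2}{u^\top Lu+\omega^2u^\top Bu}\qquad(u\ne0).$$
Taking $u$ to be the $i$th unit vector gives $(K_b^{-1})_{ii}\ge(L_{ii}b_i)^{-1/2}$, and hence $\Gamma\ge n^{3/2}/\sqrt{\max_iL_{ii}}$. Taking $u=\mathbf 1$ gives $\Gamma\ge n/\sqrt{\mathbf 1^\top L\mathbf 1}$. These bounds settle every case except long tandems.

For the tandem, rescale so that $\mathbf 1^\top b=n$. The objective in (6) becomes $\sqrt n\operatorname{tr}K_b^{-1}$. For $\omega\in[4/n,1]$ and $i\le n/2$, take $u_j=(1-|j-i|/\lceil1/\omega\rceil)^+$. Then $u^\top Lu\le2\omega$, and the average of $u^\top Bu$ over these $i$ is at most $12/\omega$. Jensen's inequality gives $\operatorname{tr}R_\omega\ge n/(42\omega)$. Integrating over $\omega$ produces the factor $\log n$. ∎

### F. Proof of Theorem 3

Assume $Q:=\mathbb E\|q\|_1<\infty$. We have $\mu>0$, since Brownian motion without drift has no stationary law. Put $\zeta_i(t):=g_i'(q_i(t))\ge0$.

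**Step 1: the gap controls the slopes.** Fix $o_i\in O_i$. Choose $\Phi_i$ with $\Phi_i'(o_i)=g_i(o_i)$ and $\Phi_i''=g_i'\tau_i$, where $\tau_i$ is a continuous cutoff with values in $[0,1]$ and compact support in $O_i$. Itô's formula and stationarity give
$$\tfrac12\sum_i\mathbb E[\zeta_i\tau_i(q_i)]=\sum_i\mathbb E\big[\Phi_i'(q_i)(Lg(q))_i\big].$$
Let $\tau_i\uparrow1$. Monotone and dominated convergence give $\sum_i\mathbb E\zeta_i=4\mu$.

Set $T:=n/(64\mu)$ and $\Lambda:=\frac2k\int_0^T\sum_i\zeta_i\,dt$. Then $\mathbb E\Lambda=1/4$.

**Step 2: a common perturbation decays slowly.** Fix $s\in[0,T]$, and let $m$ solve the linearized equation
$$\dot m=-L\operatorname{diag}(\zeta)\,m,\qquad m(s)=\mathbf 1 .$$
Its entries stay positive. The total $M:=\mathbf 1^\top m$ satisfies $\dot M=-\sum_{j\in\mathrm{DC}}\zeta_jm_j\le0$. Since $L_{ii}\le2kw$ and $\sum_{i\in\mathrm{MN}}1/m_i\ge k^2/M$,
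$$\frac d{dt}\sum_i\log m_i\ge-2kw\sum_i\zeta_i-wk^2\frac{\dot M}M .$$
Also $\sum_i\log m_i(T)\le n\log(M(T)/n)\le0$. Integrating from $s$ to $T$ therefore gives
$$M(T)\ge ne^{-\Lambda}. \tag{25}$$

**Step 3: the total backlog is spread out.** On $[0,T]$, write $W_t=\widetilde W_t+Zt\mathbf 1/\sqrt{nT}$, where $Z:=\mathbf 1^\top W_T/\sqrt{nT}$. The variable $Z$ is standard normal and independent of $(q(0),\widetilde W)$.

Condition on $(q(0),\widetilde W)$. Equation (17) becomes an ordinary differential equation for $q-\widetilde W$, whose solution exists on $[0,T]$ for almost every $Z$. Each drift coordinate is nondecreasing in $Z$ and in the other coordinates. Such equations preserve the entrywise order, by Kamke's comparison theorem [19, Ch. 3].

Hence $\mathbf 1^\top q(T)$ is nondecreasing in $Z$. By variation of constants and (25), its derivative in $Z$ is at least $\sqrt{nT}e^{-\Lambda}$.

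Let $Y$ be $\mathbf 1^\top q(T)$ clipped to $[-4Q,4Q]$. By Markov's inequality, both $\Lambda\le1$ and $|\mathbf 1^\top q(T)|<4Q$ hold with probability at least $1/2$. Since $Y$ is monotone in $Z$ and the density of $Z$ is at most $1/\sqrt{2\pi}$,
$$\frac{\sqrt{nT}}{2e}\le\mathbb E[\partial_ZY]\le\frac{8Q}{\sqrt{2\pi}} .$$
Substituting $\sqrt{nT}=n/(8\sqrt\mu)$ gives $Q\ge n/(140\sqrt\mu)$. ∎
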